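\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of asymptotic linearity for doubly-robust sample trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample trimming stabilizes estimates of causal effects, but the trimmed population is usually chosen with the same data that are used for inference. The main theorem of \citet{khan} states that the doubly-robust estimator is nevertheless asymptotically linear around the effect on the estimated trimming set, however slowly that set converges. We give a one-page proof. Once the trimming indicator is treated as part of the inverse-propensity weight, a two-term identity exhibits both the bias and the size of the error. One use of dominated convergence then replaces both convergence lemmas of the original proof, with no need for density bounds or uniform consistency of the trimming function. The proof also covers cut-offs computed from the full sample under cross-fitting. Two regularity properties asserted in the original proof become explicit hypotheses. We show that the theorem is false without them and verify them in standard settings.
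\end{abstract}

\section{Introduction}

Units with extreme propensities or noisy outcomes can dominate the variance of a treatment effect estimate. A common response is to fit a function $\hat k$ that flags such units, choose a cut-off $\hat\gamma$, and estimate the effect on $\hat A=\{x:\hat k(x)\le\hat\gamma\}$. Theorem~1 of \citet{khan} says that, for the augmented inverse-propensity weighted (AIPW) estimator, learning $\hat A$ from the data has no first-order cost. In this paper we give a shorter proof of that theorem.

\paragraph{The idea}
The original proof first shows that the trimming indicators converge, using density bounds and uniform consistency. A second lemma shows that two pieces of the score converge, through a series of decompositions and a truncation of the outcome. Three empirical process expansions follow, one for each piece and one for the trimmed sample size.

We merge the indicator and the inverse propensity into one bounded weight. The difference between the fitted score and its limit is then
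\[
(\text{error in the weight})\times(\text{outcome noise})
\;+\;(\text{bounded factors})\times(\text{regression errors}).
\]
The first term has mean zero whatever set is retained, and it vanishes in mean square by dominated convergence. The second vanishes because the regressions are consistent, and its mean is the usual product of errors. The numerator therefore needs one empirical process bound, and the trimmed sample size needs only a law of large numbers.

\paragraph{Estimated cut-offs}
Under cross-fitting, the original proof appeals to Lemma~2 of \citet{kennedy2020}, which concerns functions estimated on an independent sample. The quantile and variance-minimizing cut-offs of \citet{khan} use every observation, so that lemma does not apply to them. We handle any consistent cut-off by sorting the units on $\hat k$ and applying Doob's inequality. For a fixed cut-off this step can be omitted.

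\paragraph{Corrections to the statement}
The theorem is not true exactly as printed. Besides a sign misprint, its proof asserts two facts that do not follow from its assumptions: that the fitted propensity stays away from $0$ and $1$, and that, without cross-fitting, the fitted scores lie in a Donsker class. We record these as Assumption~\ref{ass:reg}, so our theorem covers every case in which the original argument is valid. Theorem~\ref{thm:negative} shows that neither can be dropped, and Proposition~\ref{prop:donsker} derives the second from conditions on the fitted models. These two results have no counterpart in the original paper and are not used in the main proof, which is all in Appendix~\ref{app:main}.

\subsection{Related work}

The closest work is \citet{khan}; our numbering and comments refer to its arXiv version. We know of no other proof of its Theorem~1. That paper builds on \citet{crump}, who characterize variance-optimal trimming sets, and on \citet{yang}, who study smoothed trimming with a parametric propensity model. Its estimand is data-adaptive in the spirit of \citet{hubbard}. \citet{branson} allow nonparametric fits and an estimated cut-off, but target a smoothed population estimand. \citet{yadlowsky} analyze sums of AIPW scores sorted by a fixed priority rule.

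Our tools are standard. Splitting a remainder into a bias and a centered empirical term is the usual approach to doubly-robust estimators \citep{kennedy2016,dml}, and \citet{khan} use it too. Treating the entire weight as one nuisance function is familiar from work on mixed bias and Riesz representers \citep{rotnitzky,autodml}. Lemma~\ref{lem:max} is a classical symmetrization argument. Our contribution is the short route through these tools, together with the corrections above.

\section{Model and notation}
\label{sec:model}

Let $(Y_i(1),Y_i(0),X_i,Z_i)$, $1\le i\le n$, be independent draws from $\P$, with binary treatment $Z_i$ and square-integrable potential outcomes. The data are $W_i=(X_i,Y_i,Z_i)$, where $Y_i=Y_i(Z_i)$. Put
\[
e(x)=\pr(Z=1\mid X=x),\qquad \mu_w(x)=E[Y(w)\mid X=x],\qquad \tau=\mu_1-\mu_0 .
\]
Treatment is independent of the potential outcomes given $X$, and $\eta\le e\le1-\eta$ for some $\eta>0$.

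Given fits $\hat\mu_0,\hat\mu_1$ and $\hat e$, the last with values in $(0,1)$, define the weights and the AIPW score by
\[
a=\frac{Z}{e}-\frac{1-Z}{1-e},\qquad
\hat a=\frac{Z}{\hat e}-\frac{1-Z}{1-\hat e},\qquad
\hat\phi=\hat\mu_1-\hat\mu_0+\hat a\,(Y-\hat\mu_Z),
\]
where the argument $X$ is suppressed. With $n_{\hat A}$ the number of units in $\hat A$, the estimator and estimand are
\[
\hat\tau_{\hat A}=\frac1{n_{\hat A}}\sum_{i:X_i\in\hat A}\hat\phi(W_i),\qquad
\tau_{\hat A}=\frac1{n_{\hat A}}\sum_{i:X_i\in\hat A}\tau(X_i).
\]

We write $\P_n$ for the empirical measure, $\G_n=\sqrt n(\P_n-\P)$, and $\|f\|=(\P f^2)^{1/2}$. The operator $\P$ holds all fitted quantities fixed, whereas $E$ averages over them too. Fits are jointly measurable in the sample and $x$, and function classes satisfy the usual measurability conventions.

\section{Inference after trimming}

The first three assumptions are those of \citet{khan}.

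\begin{assumption}\label{ass:rate}
For $w=0,1$, both $\|\hat\mu_w-\mu_w\|$ and $\|\hat e-e\|$ are $o_P(1)$, and
\[
\|(\hat\mu_w-\mu_w)\one_{\hat A}\|\;\|(\hat e-e)\one_{\hat A}\|=o_P(n^{-1/2}).
\]
\end{assumption}

\begin{assumption}\label{ass:trim}
There are nonrandom $\bar k$ and $\bar\gamma$ with $\|\hat k-\bar k\|_{L^\infty(\P)}+|\hat\gamma-\bar\gamma|=o_P(1)$. Under $\P$, the variables $\hat k(X)$ and $\bar k(X)$ have densities at most $B$.
\end{assumption}

The theorem divides by $p=\pr(\bar k(X)\le\bar\gamma)$, which is understood to be positive.

\begin{assumption}\label{ass:fit}
One of the following holds.
(a) The functions $\hat\mu_w,\hat e,\hat k$ are cross-fitted over a fixed number $K>1$ of equal folds.
(b) There are Donsker classes $\mathcal M,\mathcal E$ and a VC-subgraph class $\mathcal K$ with $\hat\mu_w\in\mathcal M$, $\hat e\in\mathcal E$ and $\hat k\in\mathcal K$.
\end{assumption}

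In case (a), each unit is scored and trimmed with the fits trained on the other folds, and conditions on fits apply to each fold. In both cases $\hat\gamma$ may depend on the whole sample. The last assumption lists the two facts asserted in the original proof.

\begin{assumption}\label{ass:reg}
With probability tending to one:
(i) $\eta\le\hat e\le1-\eta$ on $\hat A$, after decreasing the constant $\eta$ if necessary;
(ii) in case (b) only, $(\hat\phi-\tau)\one_{\hat A}$ belongs to a fixed Donsker class.
\end{assumption}

Part (i) holds for clipped propensities. It is also automatic for propensity trimming, where $\hat k=1/\{\hat e(1-\hat e)\}$, because then $\min(\hat e,1-\hat e)\ge1/\hat\gamma$ on $\hat A$.

\subsection{Asymptotic linearity of the trimmed estimator}

\begin{theorem}[\citealp{khan}, Theorem 1, corrected]\label{thm:main}
Under Assumptions~\ref{ass:rate}--\ref{ass:reg},
\begin{multline}\label{eq:main}
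\hat\tau_{\hat A}-\tau_{\hat A}
=\frac1{np}\sum_{i=1}^n
\left(\frac{Z_i\{Y_i-\mu_1(X_i)\}}{e(X_i)}-\frac{(1-Z_i)\{Y_i-\mu_0(X_i)\}}{1-e(X_i)}\right)
\one\{\bar k(X_i)\le\bar\gamma\}\\+o_P(n^{-1/2}).
\end{multline}
Moreover, Assumption~\ref{ass:trim} can be weakened to
\begin{equation}\label{eq:weak}
\P\min(|\hat k-\bar k|,1)+|\hat\gamma-\bar\gamma|=o_P(1),\qquad \pr(\bar k(X)=\bar\gamma)=0 .
\end{equation}
\end{theorem}

The minus sign between the two residuals in \eqref{eq:main} is misprinted as a plus in the original. The summands are i.i.d., centered and square-integrable, so $\sqrt n(\hat\tau_{\hat A}-\tau_{\hat A})$ is asymptotically normal.

\subsection{The role of Assumption~\ref{ass:reg}}

The next result shows that no proof could work from Assumptions~\ref{ass:rate}--\ref{ass:fit} alone.

\begin{theorem}\label{thm:negative}
In each of the following situations, $\sqrt n(\hat\tau_{\hat A}-\tau_{\hat A})$ can fail to be bounded in probability, even though $\hat\mu_w=\mu_w$ and Assumptions~\ref{ass:rate} and~\ref{ass:trim} hold:
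\begin{enumerate}
\item Assumption~\ref{ass:fit}(a) holds.
\item Assumptions~\ref{ass:fit}(b) and~\ref{ass:reg}(i) hold, and $\hat k,\hat\gamma$ are fixed.
\item Assumption~\ref{ass:fit}(b) holds, and $\hat e=e$.
\end{enumerate}
\end{theorem}

The last two examples rely on unbounded outcomes. With bounded outcomes and regressions, Assumption~\ref{ass:reg}(ii) is redundant. With only finite variance, it holds for the usual distribution-free model classes.

\begin{proposition}\label{prop:donsker}
Assumptions~\ref{ass:trim}, \ref{ass:fit}(b) and~\ref{ass:reg}(i) imply Assumption~\ref{ass:reg}(ii) in either of these cases:
\begin{enumerate}
\item $Y$ is bounded and $\mathcal M$ is uniformly bounded.
\item $\mathcal M$ has a square-integrable envelope, $\mathcal E$ has a finite uniform entropy integral, and either $\hat\gamma$ is fixed or $\mathcal K$ is closed under adding constants.
\end{enumerate}
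\end{proposition}

\section{Conclusion}

The trimming set needs no convergence rate because its error multiplies only the outcome noise, which is conditionally centered. Writing the score so that this is visible removes most of the work from the proof. It also shows that the trimming function need only converge in measure, and that its limit may have atoms anywhere except at the cut-off.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $I_t=\one\{\hat k\le t\}$, $\bar I=\one\{\bar k\le\bar\gamma\}$, $d_w=\hat\mu_w-\mu_w$ and $\varepsilon=Y-\mu_Z$. Then $E[\varepsilon\mid X,Z]=0$, $E\varepsilon^2<\infty$, and the summand in \eqref{eq:main} is $\bar Ia\varepsilon$. The proof rests on the identity
\begin{equation}\label{eq:key}
r_t:=I_t(\hat\phi-\tau)-\bar Ia\varepsilon
=(I_t\hat a-\bar Ia)\,\varepsilon+I_t\,(d_1-d_0-\hat a\,d_Z).
\end{equation}
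The following lemma is needed only for an estimated cut-off under cross-fitting.

\begin{lemma}\label{lem:max}
For nonrandom measurable $f$ and $k$ with $\|f\|<\infty$, we have $E\sup_t|\G_m(f\one\{k\le t\})|\le4\|f\|$ for every sample size $m$.
\end{lemma}

\begin{proof}
By symmetrization \citep[Lemma 2.3.1]{vw}, the left side is at most
$2m^{-1/2}E\sup_t|\sum_i s_if(W_i)\one\{k(X_i)\le t\}|$, where the $s_i$ are independent random signs. Fix the data and sort them by $k(X_i)$. The sums are then partial sums of independent centered variables, so Doob's inequality bounds the second moment of their maximum by $4\sum_if(W_i)^2$. Average over the data and take square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clip $\hat e$ to $[\eta,1-\eta]$, so that $|\hat a|\le1/\eta$. This does not increase $|\hat e-e|$, and with probability tending to one it changes nothing on $\hat A$.

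In case (a), fix a fold, let $m$ be its size, and let $\P_m,\G_m$ refer to its observations. In case (b), regard the whole sample as one fold. It is enough to show that
\begin{equation}\label{eq:goal}
\P_mr_{\hat\gamma}=o_P(n^{-1/2}),\qquad \P_mI_{\hat\gamma}=p+o_P(1).
\end{equation}
Indeed, averaging over folds gives
$\hat\tau_{\hat A}-\tau_{\hat A}=\{\P_n(\bar Ia\varepsilon)+o_P(n^{-1/2})\}/\{p+o_P(1)\}$,
and $\P_n(\bar Ia\varepsilon)=O_P(n^{-1/2})$ by Chebyshev's inequality.

\medskip\noindent\emph{Bias.}
The first term of \eqref{eq:key} has mean zero. Conditioning the second on $X$ gives
\[
\P r_{\hat\gamma}
=\P\left[I_{\hat\gamma}\,(\hat e-e)\left(\frac{d_1}{\hat e}+\frac{d_0}{1-\hat e}\right)\right]
=o_P(n^{-1/2}),
\]
by Cauchy--Schwarz and Assumption~\ref{ass:rate}.

\medskip\noindent\emph{Size.}
Let $t=t_n$ be any function of the sample that tends to $\bar\gamma$ in probability, and evaluate \eqref{eq:key} at a new, independent observation. By \eqref{eq:weak}, $\hat k(X)-t$ tends in probability to $\bar k(X)-\bar\gamma$, which is almost surely nonzero. Hence $I_t\to\bar I$ in probability. Also $\hat a\to a$ in probability, by Assumption~\ref{ass:rate}. Dominated convergence, with bound $4\varepsilon^2/\eta^2$, gives $E\|(I_t\hat a-\bar Ia)\varepsilon\|^2\to0$. The second term of \eqref{eq:key} is at most $(1+1/\eta)(|d_0|+|d_1|)$ in absolute value, and $E|\P I_t-p|\le E|I_t-\bar I|\to0$. Therefore
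\begin{equation}\label{eq:size}
\|r_t\|=o_P(1),\qquad \P I_t=p+o_P(1).
\end{equation}
We use this at $t=\hat\gamma$ and at nonrandom sequences $u,v\to\bar\gamma$, chosen so that $\pr(u\le\hat\gamma\le v)\to1$.

\medskip\noindent\emph{Fluctuation.}
Given the bias bound, the first claim in \eqref{eq:goal} reduces to $\G_mr_{\hat\gamma}=o_P(1)$. In case (a), when $u\le\hat\gamma\le v$ we have
\[
r_{\hat\gamma}=r_u+(r_v-r_u)I_{\hat\gamma}.
\]
Conditionally on the other folds, $r_u$, $r_v$ and $\hat k$ are fixed. By Lemma~\ref{lem:max}, the conditional mean of $|\G_mr_u|+\sup_t|\G_m\{(r_v-r_u)I_t\}|$ is at most $\|r_u\|+4\|r_v-r_u\|=o_P(1)$. Markov's inequality gives the claim.

In case (b), we use asymptotic equicontinuity: if $\hat f$ lies in a Donsker class and $\|\hat f-f\|=o_P(1)$ for a fixed $f\in L^2(\P)$, then $\G_n(\hat f-f)=o_P(1)$ \citep[Lemma 19.24]{vdv}. By Assumption~\ref{ass:reg}(ii) and \eqref{eq:size}, this applies to $\hat f=I_{\hat\gamma}(\hat\phi-\tau)$ and $f=\bar Ia\varepsilon$.

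\medskip\noindent\emph{Sample size.}
For $t\in\{u,v\}$ we have $(\P_m-\P)I_t=o_P(1)$. In case (a) this is Chebyshev's inequality given the other folds. In case (b) it is the Vapnik--Chervonenkis uniform law of large numbers, because for each $t$ the sets $\{k\le t\}$, $k\in\mathcal K$, have VC dimension at most that of the subgraphs. With probability tending to one, $\P_mI_u\le\P_mI_{\hat\gamma}\le\P_mI_v$, and both bounds tend to $p$ by \eqref{eq:size}. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:negative}}

Here and in the next subsection we use the fact that uniform approximation preserves asymptotic tightness. Thus a class $\mathcal F\subset L^2(\P)$ is Donsker if there are maps $\pi_j$ from $\mathcal F$ into Donsker classes such that
\begin{equation}\label{eq:approx}
\lim_{j\to\infty}\limsup_{n\to\infty}E\sup_{f\in\mathcal F}|\G_n(f-\pi_jf)|=0 .
\end{equation}

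\begin{proof}[Proof of Theorem~\ref{thm:negative}]
One distribution serves for all three examples. Let $X$ be uniform on $(0,1)$, $Z$ a fair coin and $S$ a random sign, all independent. For $j\ge1$ put $h_j=4^{-4^j}$ and $R_j=(h_j,2h_j)$. Let $\sigma^2=2^{-j}/h_j$ on $R_j$ and $\sigma=1$ elsewhere, so that $\sigma\ge1$ and $E\sigma^2(X)\le2$. Set $Y(1)=\sigma(X)S$ and $Y(0)=0$.

Take $\hat\mu_w=\mu_w=0$. The rate condition then holds trivially, $\tau_{\hat A}=0$, and $\hat\phi=Y/\hat e$. Unless changed below, $\hat e=1/2$, $\hat k(x)=\bar k(x)=1-x$ and $\hat\gamma=\bar\gamma=1$.

\medskip\noindent\emph{Example 1.}
Let $\hat e=1/n$ on $(0,n^{-1/2})$. This fit is consistent and nonrandom, hence cross-fitted, and
\[
\sqrt n\,\hat\tau_{\hat A}=O_P(1)+\frac{n-2}{\sqrt n}\sum_{i:X_i<n^{-1/2}}Y_i .
\]
With probability tending to one, the sum includes a treated unit. Given everything except that unit's sign, the sum has absolute value at least $1$ with probability at least $1/2$. So $\sqrt n\,\hat\tau_{\hat A}$ is not bounded in probability.

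\medskip\noindent\emph{A set that overfits.}
Cut $R_j$ into $4^j$ equal cells. List the $2^{4^j}$ unions of cells of $R_j$, for $j=1,2,\dots$ in turn, as $T_1,T_2,\dots$. Put $b_l=2h_j$ when $T_l$ comes from $R_j$. Then $T_l\subset(0,b_l)$ and $\sum_lb_l<\infty$.

For fixed $j$, let $T$ be the union of the cells of $R_j$ on which the observed outcomes have positive sum. By the central limit theorem, $\sqrt n\,\P_n(Y\one_T)$ converges in law to the sum of the positive parts of $4^j$ independent $N(0,8^{-j}/2)$ variables. This limit has mean $2^{j/2}/(2\sqrt\pi)$ and variance at most $1$. Letting $j$ grow slowly enough with $n$, we obtain a random index $\hat l\to\infty$ such that
\[
L_n=\sqrt n\,\P_n(Y\one_{T_{\hat l}})\to\infty\quad\text{in probability}.
\]

\medskip\noindent\emph{Example 2.}
Let $\hat e=1/2-\one_{T_{\hat l}}/6$, which is consistent and lies in $[1/3,1/2]$. The class of such functions is Donsker by \eqref{eq:approx}, since $E\sup_{l>j}|\G_n\one_{T_l}|^2\le\sum_{l>j}b_l$. But $\sqrt n\,\hat\tau_{\hat A}=O_P(1)+L_n$.

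\medskip\noindent\emph{Example 3.}
Keep $\hat e=1/2$. We encode the sets $T_l$ in a decreasing sequence of functions, adapting the standard example of a VC-subgraph class that is not VC-major \citep[Chapter 4]{dudley}. Put
\[
c_l=\sum_{i>l}b_i,\qquad k_l(x)=1-x+c_l+b_l\one_{T_l}(x),\qquad \gamma_l=1+c_l .
\]
Since $k_{l+1}\le1-x+c_l\le k_l$, the subgraphs are nested and form a VC class. Each $k_l(X)$ has density at most $2$, $k_l\to\bar k$ uniformly, and $\gamma_l\to\bar\gamma$. The set $\{k_l\le\gamma_l\}$ is the complement of $T_l$. With $\hat k=k_{\hat l}$ and $\hat\gamma=\gamma_{\hat l}$, we get
$\sqrt n\,\hat\tau_{\hat A}=(n/n_{\hat A})\{O_P(1)-2L_n\}$, which tends to $-\infty$ in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:donsker}}

We use three published facts. Below, $N$ denotes a covering number and $Q$ ranges over finitely supported probability measures.
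\begin{itemize}
\item[(F1)] Let $\mathcal F_1,\dots,\mathcal F_d$ be Donsker classes with bounded means. Suppose $\Phi:\R^d\to\R$ satisfies $|\Phi(f)-\Phi(f')|\le C\sum_l|f_l-f_l'|$ pointwise for all $f,f'\in\prod_l\mathcal F_l$. Then the functions $\Phi(f)$ form a Donsker class, provided one of them is square-integrable \citep[Theorem 2.10.6]{vw}.
\item[(F2)] A class $\mathcal F$ with envelope $H\in L^2(\P)$ is Donsker if its uniform entropy integral
\[
\int_0^1\sup_Q\sqrt{\log N(\delta\|H\|_{L^2(Q)},\mathcal F,L^2(Q))}\,d\delta
\]
is finite. Indicators of a VC class satisfy $\sup_QN(\delta,\cdot,L^2(Q))\le(C/\delta)^\nu$, where $C$ and $\nu$ depend only on the VC dimension \citep[Theorems 2.5.2 and 2.6.4]{vw}. For $\mathcal E$, the integral is taken with envelope $1$.
\item[(F3)] Suppose a class of indicators satisfies this polynomial bound with $C\ge3$ and $\nu\ge1$, and its means are at most $s^2\le1$. Then, up to a universal constant,
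\[
E\sup_f|\G_nf|\lesssim s\sqrt{\nu\log(C/s)}+\nu\log(C/s)/\sqrt n
\]
\citep[Corollary 5.1]{cck}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:donsker}]
Clip the members of $\mathcal E$ to $[\eta,1-\eta]$. This preserves the Donsker property by (F1) and does not increase covering numbers. Discard the members of $\mathcal K$ that violate the density bound. Let $\mathcal C$ consist of the indicators $\one\{k\le t\}$ with $k\in\mathcal K$, where $t=\bar\gamma$ if the cut-off is fixed and $t\in[\bar\gamma-1/2,\bar\gamma+1/2)$ otherwise. Choose a square-integrable $H\ge1$ that dominates $|Y|$, $|\tau|$ and the envelope of $\mathcal M$, taking $H$ constant in case 1.

With probability tending to one, the trimmed score has the form
\[
c\left\{m_1-m_0-\tau+\frac{Z(Y-m_1)}{g}-\frac{(1-Z)(Y-m_0)}{1-g}\right\},
\qquad m_w\in\mathcal M,\quad g\in\mathcal E,\quad c\in\mathcal C .
\]
This is Lipschitz in $(m_0,m_1,Hg,Hc)$, with a constant depending only on $\eta$. Apply (F1), treating $H,Y,Z,\tau$ as singleton classes. It remains to show that $H\mathcal E$ and $H\mathcal C$ are Donsker.

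In case 2, $\mathcal C$ is a VC class, since all its members are sublevel sets of functions in $\mathcal K$ at one fixed level. Multiplication by $H$ preserves finiteness of the uniform entropy integral, as is seen by reweighting $Q$ by $H^2$. So (F2) applies to both classes.

In case 1, only $\mathcal C$ needs checking. Translate so that $t\in[0,1)$. Let $D_j$ be the supremum of $|\G_n\one\{k\in U\}|$ over $k\in\mathcal K$ and the intervals $U=(l2^{-j},(l+1)2^{-j}]$, $0\le l<2^j$. These indicators form a union of $2^j$ VC classes of bounded dimension, and their means are at most $B2^{-j}$. By (F2) and (F3),
\[
ED_j\lesssim\sqrt{j2^{-j}}+j/\sqrt n .
\]
Let $t_j$ be $t$ rounded down to a multiple of $2^{-j}$, and suppose $J=\lceil\log_2n\rceil>j$. The interval $(t_j,t]$ is a disjoint union of at most one dyadic interval from each level $j+1,\dots,J$ and a subset of one interval of level $J$. By monotonicity of $\P_n$ and $\P$, this last piece contributes at most $D_J+B2^{-J}\sqrt n$. Hence
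\[
E\sup_{k,t}|\G_n\one\{t_j<k\le t\}|
\le\sum_{i=j+1}^JED_i+ED_J+\frac B{\sqrt n}
\lesssim\sum_{i>j}\sqrt{i2^{-i}}+\frac{\log^2n}{\sqrt n}.
\]
For fixed $j$, the indicators $\one\{k\le t_j\}$ form a finite union of VC classes, which is Donsker. Now \eqref{eq:approx} shows that $\mathcal C$ is Donsker.
\end{proof}

\end{document}
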